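# Approximate Restoration with Linear Site Interactions and Unimodal Noise Needs Only Polylogarithmically Many Labels per Pixel

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian image restoration; total variation; nonconvex data terms; minimum cuts; label pruning

## Abstract

*With linear site interactions, the maximum* a posteriori *(MAP) estimate of a degraded image is given by a minimum cut in a graph that has one layer for each of the $k$ intensities. It is known how to avoid the layers for log-concave noise. We avoid them for all unimodal noise, including Cauchy, impulse and speckle noise, at the price of a factor $1+\epsilon$ in the posterior energy. Suppose that each data term has a known mode and can be evaluated in constant time, and that all costs and weights are integers of size at most $W$. On any neighborhood graph with $n$ pixels and edges, we compute for each pixel a list of $O(\epsilon^{-4}\log^7(nkW/\epsilon))$ intensities, such that the lists contain a $(1+\epsilon)$-optimal image. When $k$ and $W$ are polynomial in $n$, such an image is found deterministically in time $(n/\epsilon^4)^{1+o(1)}$. Under the Strong Exponential Time Hypothesis, some approximation is necessary. For Bernoulli or truncated quadratic noise, on $m$-pixel images with eight neighbors per pixel and nonhomogeneous weights, the exact estimate cannot be found in time $m^{1+o(1)}k^{1-\eta}$ for any $\eta>0$.*

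# 1 Introduction

Minimum cuts have been used to compute MAP estimates of images since the work of Greig *et al.* (1989) on two-color scenes. Boykov *et al.* (1998) treated $k$ intensities and arbitrary independent noise. For a prior with linear site interactions, now usually called total variation, they obtained the exact estimate from one cut in a layered graph. Similar graphs are due to Roy and Cox (1998) and Ishikawa and Geiger (1998), and Ishikawa (2003) extended the construction to convex priors. The graph has about $k$ vertices for every pixel. Even with the flow algorithms of Chen *et al.* (2022) and van den Brand *et al.* (2023), an $m$-pixel image therefore takes time $(mk)^{1+o(1)}$, which is exponential in the number of bits per pixel.

When the noise is log-concave, the data terms are convex and the layers decouple. Then $O(\log k)$ cuts on the image graph suffice; see Hochbaum (2001), Chambolle (2005) and Darbon and Sigelle (2006). Noise with outliers is not log-concave, and several authors have sought to reduce the cost of the layers for nonconvex data terms. Lempitsky *et al.* (2007), Möllenhoff *et al.* (2016) and Nurlanov *et al.* (2022) use few cuts or few labels, without a worst-case factor close to one. Bach (2018) proves additive error bounds for coarse label sets when the costs are smooth. Ajanthan *et al.* (2016) reduce the memory needed for exact minimization, and Kolmogorov *et al.* (2016) treat trees. We know of no $(1+\epsilon)$-approximation for general unimodal data terms on images whose worst-case running time avoids the factor $k$.

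For their other prior, the Potts model, Boykov *et al.* begin by pruning the label set of each pixel. We ask how far the labels can be pruned in the linear model. The obvious rules fail. A coarse grid of intensities can miss the one value at which a region agrees with its observations. A rule based on a pixel's own observation fails at outliers, which must take their values from elsewhere in the image.

We show that polylogarithmically many labels per pixel suffice for a factor $1+\epsilon$, provided the likelihood is unimodal in the true intensity. The labels are found by auxiliary cuts on the image graph, and one further cut selects the best image among them. For polynomially bounded integer costs and polynomially many labels, the total time is $(n/\epsilon^4)^{1+o(1)}$ on any neighborhood graph with $n$ pixels and edges. We also give a conditional lower bound for the Bernoulli noise of Ferrari *et al.* (1995) and related models, on the eight-neighbor grid with nonhomogeneous weights. There the factor $k$ cannot be removed from exact restoration, and the polynomial dependence on $1/\epsilon$ cannot be removed from approximate restoration.

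Section 2 fixes the model. In section 3 we construct the label lists, prove that they contain a nearly optimal image, and give the algorithm. Section 4 contains the lower bound. In section 5 we go through some noise models and the limits of the results.

# 2 Restoration with linear site interactions

Let $\mathcal P$ be a set of $m$ pixels and $\mathcal E_{\mathcal N}$ an arbitrary set of neighboring pairs, and put $n=m+|\mathcal E_{\mathcal N}|$. Each pair has a weight $w_{pq}=w_{qp}\ge0$, which is zero for pixels that are not neighbors. A configuration $f$ gives each pixel a label $f_p\in\{0,\dots,k-1\}$, where $k\ge2$.

Let $g(i_p,l)>0$ be the probability of observing $i_p$ when the true intensity is $l$. We normalize the data term as
$$D_p(l)=\ln\frac{\max_{l'}g(i_p,l')}{g(i_p,l)},$$
so that its minimum is zero. The MAP estimate minimizes the posterior energy
$$E(f)=V(f)+D(f),\qquad V(f)=\sum_{\{p,q\}\in\mathcal E_{\mathcal N}}w_{pq}|f_p-f_q|,\qquad D(f)=\sum_{p\in\mathcal P}D_p(f_p).\tag{1}$$
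All approximation factors refer to this energy. We write $E^*$ for its minimum.

The noise is *unimodal* if each $D_p$ is nonincreasing up to some label $l_p^*$ and nondecreasing after it. Neither smoothness nor symmetry is required. We make the following assumption on the input.

**(A)** *After $E$ is multiplied by a constant, all $w_{pq}$ and $D_p(l)$ are integers in $[0,W]$, where $W\ge1$. The labels $l_p^*$ are given, and $D_p(l)$ can be evaluated in constant time.*

Fix $0<\epsilon\le1$. Integrality is a mild requirement. If the nonzero weights and costs are real numbers in $[1,W]$, we can multiply them by $\lceil1/\epsilon\rceil$ and round up. This preserves unimodality and distorts $E$ by a factor of at most $1+\epsilon$.

Put $\Lambda=\log_2(nkW/\epsilon)$. Arithmetic on $O(\Lambda)$-bit numbers has unit cost. We use the theorem of van den Brand *et al.* (2023) that a maximum flow in a directed graph with $M$ edges and integer capacities at most $U$ can be computed deterministically in time $M^{1+o(1)}\log U$.

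For disjoint $X,Y\subseteq\mathcal P$, let $w(X,Y)$ be the total weight of the edges between them, and let $w(\partial X)=w(X,\mathcal P\setminus X)$. For a function $a$ on $\mathcal P$ we write $a(X)=\sum_{p\in X}a_p$.

# 3 Unimodal noise

A single monotone cost changes by a factor $1+\delta$ only logarithmically often, so it needs few labels. This observation is standard in dynamic programming; see Halman *et al.* (2014). In an image, a pixel must also be ready to follow the costs of the pixels to which it is tied. We therefore smooth the costs over the image before applying the observation. The smoothing preserves monotonicity in the label, and we use a different amount of it for each scale of intensity.

We first split the data term into monotone parts and study the smoothing. Then we define the lists and round an arbitrary configuration into them, one scale at a time. Last, we show how to compute the lists and minimize over them.

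## 3.1 Splitting the data term

Extend $D_p$ to all integers, using the value $D_p(0)$ below $0$ and the value $D_p(k-1)$ above $k-1$. Put
$$D_p^+(l)=D_p(\max(l,l_p^*)),\qquad D_p^-(l)=D_p(\min(l,l_p^*)).$$
Then $D_p=D_p^++D_p^-$, where $D_p^+$ is nondecreasing, $D_p^-$ is nonincreasing, and both take integer values in $[0,W]$. This decomposition is the only use we make of unimodality.

Let $b=\lceil\log_2k\rceil$. We work with the labels $\{0,\dots,2^b\}$. Replacing every label $l$ by $\min(l,k-1)$ does not increase $E$, so configurations and lists can be returned to the original range at the end.

Put $\delta=1/\lceil40b/\epsilon\rceil$. Define integers $\nu_0=0$ and $\nu_{j+1}=\lfloor(1+\delta)\nu_j\rfloor+1$, and *thresholds* $\tau_j=\nu_j\delta/m$. The thresholds increase strictly and satisfy
$$\tau_{j+1}\le(1+\delta)\tau_j+\delta/m.\tag{2}$$
Let $N$ be the least index with $\tau_N>W$. Since $\nu_j\ge(1+\delta)^{j-1}$ for $j\ge1$, we have $N=O(\Lambda/\delta)$.

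## 3.2 Levels

Fix a smoothing weight $\mu>0$. For $a:\mathcal P\to[0,W]$ and $0\le j\le N$, consider the set function
$$\Phi_{a,j}(U)=\mu\,w(\partial U)+\tau_j|U|-a(U).$$
Minimizing it is a two terminal minimum cut problem. The following monotonicity is classical (Topkis, 1978).

**Lemma 1** *The function $\Phi_{a,j}$ has a largest minimizer $U_j(a)$. If $a\le a'$ and $j\ge j'$, then $U_j(a)\subseteq U_{j'}(a')$. Moreover $U_0(a)=\mathcal P$ and $U_N(a)=\emptyset$.*

PROOF: Let $U$ minimize $\Phi=\Phi_{a,j}$ and let $U'$ minimize $\Phi'=\Phi_{a',j'}$. Every pixel contributes at most as much to the linear part of $\Phi'$ as to that of $\Phi$, and $\Phi$ is submodular. Hence
$$\Phi'(U\cup U')-\Phi'(U')\le\Phi(U\cup U')-\Phi(U')\le\Phi(U)-\Phi(U\cap U')\le0,$$
so $U\cup U'$ minimizes $\Phi'$. With $\Phi'=\Phi$ this gives a largest minimizer, and in general it gives the inclusion. The last statement holds because $\tau_0=0\le a_p<\tau_N$ for all $p$. ■

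Define the *level* of a pixel by
$$\lambda_a(p)=\max\{j:p\in U_j(a)\}\in\{0,\dots,N-1\}.$$
By Lemma 1, $U_j(a)=\{p:\lambda_a(p)\ge j\}$, and levels do not decrease when $a$ increases. One may think of $\tau_{\lambda_a(p)}$ as the total variation smoothing of $a$, rounded down to a threshold. The next lemma is a form of the usual optimality conditions for that smoothing (compare Chambolle, 2005). We write $\langle\cdot\rangle$ for $+1$ if the enclosed statement is true and $-1$ if it is false.

**Lemma 2** *Let $\lambda=\lambda_a$. For every $S\subseteq\mathcal P$,*
$$\sum_{p\in S}\tau_{\lambda(p)}\le a(S)+\mu\sum_{p\in S,\,q\notin S}w_{pq}\,\langle\lambda(q)\ge\lambda(p)\rangle,\tag{3}$$
$$a(S)\le\sum_{p\in S}\tau_{\lambda(p)+1}+\mu\sum_{p\in S,\,q\notin S}w_{pq}\,\langle\lambda(q)\le\lambda(p)\rangle.\tag{4}$$

PROOF: Suppose first that all pixels of $S$ have the same level $j$. Then (3) says that removing $S$ from $U_j(a)$ does not decrease $\Phi_{a,j}$. Likewise (4) says that adding $S$ to $U_{j+1}(a)$ does not decrease $\Phi_{a,j+1}$. For general $S$, split it by level and add up the inequalities. An edge between two different parts appears twice, with opposite signs, and cancels. ■

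The main lemma concerns the pixels whose level stays the same when $a$ increases. Inside any set $S$, these pixels gain little cost and are weakly attached to the other pixels of $S$. What matters is that both bounds involve only the old cost of $S$ and the boundary of $S$.

**Lemma 3** *Let $a\le a'$ and $B=\{p:\lambda_a(p)<\lambda_{a'}(p)\}$. For $S\subseteq\mathcal P$, put $R=S\setminus B$ and $T=a(S)+\mu\,w(\partial S)$. Then*
$$a'(R)-a(R)\le\delta T+2\mu\,w(\partial S)+\delta|S|/m,\tag{5}$$
$$\mu\,w(R,S\cap B)\le3NT+\delta|S|/m.\tag{6}$$

PROOF: Write $\lambda=\lambda_a$ and $\lambda'=\lambda_{a'}$. They agree on $R$. By (3) for $S$,
$$\sum_{p\in R}\tau_{\lambda(p)}\le\sum_{p\in S}\tau_{\lambda(p)}\le T.\tag{7}$$

Add (3) for $a$ and $R$ to (4) for $a'$ and $R$. This gives
$$a'(R)-a(R)\le\sum_{p\in R}(\tau_{\lambda(p)+1}-\tau_{\lambda(p)})+\mu\sum_{p\in R,\,q\notin R}w_{pq}\Big(\langle\lambda(q)\ge\lambda(p)\rangle+\langle\lambda'(q)\le\lambda'(p)\rangle\Big).$$
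By (2) and (7), the first sum is at most $\delta T+\delta|S|/m$. A term of the second sum can be positive only if
$$\lambda'(q)\le\lambda'(p)=\lambda(p)\le\lambda(q).$$
In that case $q\notin B$, and since $q\notin R$ we have $q\notin S$. The second sum is therefore at most $2w(\partial S)$, which proves (5).

For (6), let $Y$ be the weight of the edges inside $S$ whose ends differ in $\lambda$. For $1\le j<N$, apply (3) to $S_j=\{p\in S:\lambda(p)\ge j\}$. The left side is nonnegative, and the edges from $S_j$ to $S\setminus S_j$ have sign $-1$. Hence $\mu\,w(S_j,S\setminus S_j)\le T$. Summing over $j$ gives $\mu Y\le(N-1)T$.

Let $Z$ be the weight of the edges with $p\in R$, $q\in S\cap B$ and $\lambda(p)=\lambda(q)$. These edges have $\lambda'(q)>\lambda'(p)$, so they have sign $-1$ in (4) for $a'$ and $R$. Every other edge leaving $R$ either leaves $S$ or is counted in $Y$. Using (2) and (7) again,
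$$0\le a'(R)\le(1+\delta)T+\delta|S|/m+\mu\big(w(\partial S)+Y-Z\big).$$
Thus $\mu Z\le(N+1+\delta)T+\delta|S|/m$. Since $w(R,S\cap B)\le Y+Z$ and $2N+\delta\le3N$, we obtain (6). ■

## 3.3 The label lists

For each *scale* $h\in\{2,4,\dots,2^b\}$ define the integers
$$\mu_h=Nh/\delta,\qquad H_h=\mu_h/\delta.$$
For an integer $x$, let $\lambda^+_{h,x}$ be the level function of $a_p=D_p^+(x)$ with smoothing weight $\mu_h$. Define $\lambda^-_{h,x}$ from $D^-_p(x)$ in the same way. Call $x$ a *breakpoint* of $p$ at scale $h$ if
$$\lambda^+_{h,x}(p)\ne\lambda^+_{h,x+1}(p)\quad\text{or}\quad\lambda^-_{h,x}(p)\ne\lambda^-_{h,x+1}(p).$$
Both levels are monotone in $x$, so $p$ has fewer than $2N$ breakpoints at each scale. All of them lie in $\{0,\dots,2^b-1\}$.

The *list* $\mathcal L_p\subseteq\{0,\dots,2^b\}$ consists of $0$, $2^b$ and, for each scale $h$, the multiples of $h/2$ that are within distance $2H_h$ of a breakpoint of $p$ at scale $h$. Each breakpoint contributes at most $8N/\delta^2+1$ labels. Therefore
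$$|\mathcal L_p|=O(bN^2/\delta^2)=O(\epsilon^{-4}b^5\Lambda^2)=O(\epsilon^{-4}\Lambda^7).\tag{8}$$

Call a configuration *$h$-feasible* if each $f_p$ is a multiple of $h$ or belongs to $\mathcal L_p$. Every configuration is $1$-feasible, and a $2^b$-feasible configuration has $f_p\in\mathcal L_p$ for all $p$. We pass from one scale to the next with a randomly shifted partition and a common rounding threshold. Such thresholds are the usual way to round linear interactions; see Chekuri *et al.* (2005). The randomness is used only in the proof.

**Lemma 4** *If $h$ is a scale and $f$ is $(h/2)$-feasible, there is an $h$-feasible configuration $f'$ with*
$$E(f')+1\le(1+10\delta)\,(E(f)+1).$$

PROOF: Write $\mu=\mu_h$ and $H=H_h$. Partition the integers into *cells* of $H$ consecutive numbers, with a uniformly random shift. For a cell $I$ let $S_I=\{p:f_p\in I\}$. Let $C$ be the weight of the edges whose ends have labels in different cells. The labels $f_p$ and $f_q$ are separated with probability at most $|f_p-f_q|/H$, so
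$$\sum_Iw(\partial S_I)=2C,\qquad\mu\,\mathbb E\,C\le\delta V(f).\tag{9}$$

For each cell put $x=\min I-h$ and $x'=\max I+h$. We apply Lemma 3 to $S_I$ twice: with $(a,a')=(D^+(x),D^+(x'))$ and with $(a,a')=(D^-(x'),D^-(x))$. Call the resulting sets $B_I^\pm$ and the resulting numbers $T_I^\pm$. For $p\in S_I$ we have $D_p^+(x)+D_p^-(x')\le D_p(f_p)$, and so
$$T:=\sum_I(T_I^++T_I^-)\le D(f)+4\mu C.\tag{10}$$

Independently of the cells, choose $\xi$ uniformly from $\{0,\dots,h-1\}$, and put $\pi(l)=h\lfloor(l+\xi)/h\rfloor$. The map $\pi$ is nondecreasing and sends $\{0,\dots,2^b\}$ into itself. It satisfies $|\pi(l)-l|<h$ and $\mathbb E\,\pi(l)=l$. Call the pixels of $S_I\setminus(B_I^+\cup B_I^-)$ *rounded*. Set $f'_p=\pi(f_p)$ at rounded pixels and $f'_p=f_p$ elsewhere.

*Feasibility.* A rounded pixel receives a multiple of $h$. If $p\in S_I$ is not rounded, it has a breakpoint at scale $h$ in $[x,x']$, and this breakpoint is within distance $H+h\le2H$ of $f_p$. Now $f_p$ either belongs to $\mathcal L_p$ or is a multiple of $h/2$, and in the second case it also belongs to $\mathcal L_p$. So $f'$ is $h$-feasible.

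*The data term.* If $p\in S_I$ is rounded, both $f_p$ and $f'_p$ lie in $[x,x']$. Its cost rises by at most
$$\big(D_p^+(x')-D_p^+(x)\big)+\big(D_p^-(x)-D_p^-(x')\big).$$
Both differences are nonnegative at every pixel. We may therefore sum the first over all of $S_I\setminus B_I^+$ and the second over all of $S_I\setminus B_I^-$. By (5) and (9),
$$D(f')-D(f)\le\delta T+8\mu C+2\delta.$$

*The prior.* Fix the cells and average over $\xi$. An edge with no rounded end keeps its cost. An edge with two rounded ends keeps its expected cost, since $\pi$ is monotone and unbiased. An edge with one rounded end gains at most $hw_{pq}$. Such an edge is either counted in $C$, or joins $S_I\setminus B_I^\pm$ to $S_I\cap B_I^\pm$ for some cell and some sign. By (6) and $h/\mu=\delta/N$,
$$\mathbb E_\xi V(f')-V(f)\le hC+\frac h\mu(3NT+2\delta)\le\mu C+3\delta T+2\delta.$$

Add the last two estimates, and use (10) and $\delta\le1/40$. We get
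$$\mathbb E_\xi E(f')-E(f)\le4\delta T+9\mu C+4\delta\le4\delta D(f)+10\mu C+4\delta.$$
By (9), the average of the right side over the cells is at most $10\delta(E(f)+1)$. Some outcome is at least as good as the average. ■

**Theorem 1** *Suppose that the noise is unimodal and (A) holds. The lists $\mathcal L_p$ have size $O(\epsilon^{-4}\Lambda^7)$, and for every configuration $f$ there is a configuration $f'\in\prod_p\mathcal L_p$ with $E(f')\le(1+\epsilon)E(f)$.*

PROOF: The size bound is (8). Apply Lemma 4 at the scales $2,4,\dots,2^b$ in turn. The result $f'$ lies in the lists. Since $(1+10\delta)^b\le e^{\epsilon/4}\le1+\epsilon/3$, it satisfies
$$E(f')\le E(f)+\tfrac\epsilon3\,(E(f)+1).$$
If $E(f)\ge1$ this proves the claim. Otherwise $E(f)=0$, and the integer $E(f')$ is at most $1/3$, so it is zero. ■

## 3.4 Minimum cut formulation

The lists are defined through the levels at every label, but they can be found without visiting every label. We use the bisection method from the convex case (Hochbaum, 2001; Chambolle, 2005).

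**Lemma 5** *All breakpoints can be found with $O(b^2N)$ minimum cut computations, each on a graph with $O(n)$ edges.*

PROOF: Fix a scale and an index $1\le j<N$. The sets $U(x)=U_j(D^+(x))$ increase with $x$. Let $t(p)$ be the first $x\in\{0,\dots,2^b\}$ with $p\in U(x)$, or $2^b+1$ if there is none. As $j$ varies, the numbers $t(p)-1$ with $1\le t(p)\le2^b$ are exactly the places where $\lambda^+_{h,x}(p)$ changes.

We find all $t(p)$ by simultaneous bisection, in at most $b+1$ rounds. In each round, the pixels fall into groups according to the interval known to contain $t(p)$. Distinct intervals are disjoint. Consider an unfinished group whose interval is to be split after the point $x$. The pixels of lower intervals are in $U(x)$, and those of higher intervals are not. The part of $U(x)$ inside the group is therefore the largest minimizer of $\Phi_{D^+(x),j}$ with all other pixels fixed accordingly.

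This is a minimum cut problem on the group, in which edges to fixed pixels become links to the terminals. Its largest solution can be read from the residual graph of a maximum flow. The groups are disjoint, so a whole round is one cut problem with $O(n)$ edges. The levels $\lambda^-$ are handled in the same way, with the order of the labels reversed. ■

To minimize over the lists we use the layered graph, with the layers between consecutive list entries merged. Let $\mathcal L_p=\{l_1<\dots<l_s\}$. Create a path $p_0,p_1,\dots,p_s$, where $p_0$ is the source and $p_s$ is the sink. The arc from $p_{t-1}$ to $p_t$ has capacity $D_p(l_t)$, and the reverse arc has infinite capacity. A finite cut crosses exactly one forward arc of this path and so selects a label $f_p$. For $0<t<s$, the vertex $p_t$ is on the source side exactly when $f_p\ge l_{t+1}$.

For neighbors $p$ and $q$, let $z_1<\dots<z_r$ be the union of their lists. For each $i<r$, one vertex of the path of $p$ is on the source side exactly when $f_p>z_i$, and likewise for $q$. Join these two vertices by an undirected link of weight $w_{pq}(z_{i+1}-z_i)$. The links that are cut have total weight $w_{pq}|f_p-f_q|$. Hence finite cuts correspond to configurations in $\prod_p\mathcal L_p$, and the cost of a cut equals the energy.

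**Theorem 2** *Suppose that the noise is unimodal and (A) holds. A configuration $f$ with $E(f)\le(1+\epsilon)E^*$ can be computed deterministically in time $(n\,\epsilon^{-4}\Lambda^8)^{1+o(1)}$. If $k$ and $W$ are at most polynomial in $n$, this is $(n/\epsilon^4)^{1+o(1)}$.*

PROOF: Compute the lists by Lemma 5, using $O(\epsilon^{-1}\Lambda^4)$ cuts on graphs with $O(n)$ edges. Then find a minimum cut in the graph just described, which has $O(n\,\epsilon^{-4}\Lambda^7)$ edges. By Theorem 1, the resulting configuration has energy at most $(1+\epsilon)E^*$. An infinite capacity can be replaced by one that exceeds the sum of the finite ones. After multiplication by $m/\delta$, all capacities are then integers of $O(\Lambda)$ bits. The time bound follows from the flow algorithm quoted in section 2. ■

# 4 Exact restoration

We now show that Theorem 2 is unlikely to have an exact counterpart. Consider additive noise, $D_p(l)=\rho(l-i_p)$, with a fixed unimodal function $\rho:\mathbb Z\to\mathbb Z_{\ge0}$. We call $\rho$ *saturating* if it vanishes only at $0$ and there are constants $c,r\ge1$ such that $\rho(t)=c$ whenever $|t|\ge r$.

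The truncated quadratic $\min(t^2,c)$ is saturating. So, up to scaling, is the cost of Bernoulli noise, under which a pixel is either observed correctly or replaced by a uniformly chosen wrong value. Here we assume that the correct value is the most likely one.

In the *orthogonal vectors problem* we are given two sets of $M$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2M\rceil$. The task is to decide whether some vector of the first set is orthogonal to some vector of the second. By Williams (2005), the Strong Exponential Time Hypothesis (SETH) implies that this cannot be done in time $O(M^{2-\eta})$ for any $\eta>0$. As in lower bounds for dynamic problems (Abboud and Vassilevska Williams, 2014), we store one set in a graph and treat the vectors of the other as queries. Here each query is stored at its own intensity.

## 4.1 Orthogonal vectors formulation

Let $\alpha^1,\dots,\alpha^K$ be the query vectors, and let $\mathcal B$ be a set of $M\ge K$ nonzero vectors. Write $|\beta|$ for the number of ones in $\beta$. Put
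$$\ell=4d+8,\qquad L=2r+d+3,\qquad G=(K+1)L,$$
$$\omega=\ell c/G,\qquad J=\lceil7\ell cMd/K\rceil,\qquad Q=KJ.$$
The image has height $\ell$ and width $Q$, each pixel is adjacent to the eight around it, and the labels are $0,\dots,2G+r$. Thus $m=\ell Q=O(Md^3)$ and $k=O(Kd)$.

*Wires.* Number the coordinates from zero, and call the pixel $(s,t)$ even or odd according to the parity of $s+t$. For $0\le i<2d+4$, *row* $i$ consists of the $Q$ even pixels with $s\in\{2i,2i+1\}$. For $0\le j\le2M$, *column* $j$ consists of the $\ell$ odd pixels with $t\in\{2j,2j+1\}$. These sets are disjoint, and each is a zigzag path of diagonal edges. We call them *wires*. Row $i$ can be linked to column $j$ through the edge between $(2i,2j)$ and $(2i,2j+1)$. All edges not mentioned below have weight zero, so the pixels outside the wires can be ignored.

*Observations.* Two rows are *anchors*. All pixels of the first are observed at $0$, and all pixels of the second at $G$. The other rows are the *signal rows* $x_t$ and $\bar x_t$, for $0\le t\le d$. Put $\alpha^j_0=0$. For each query $j$, the row $x_t$ has $J$ pixels observed at $jL+\alpha_t^j$, and the row $\bar x_t$ has $J$ pixels observed at $jL+1-\alpha^j_t$. We call these values the *marks* of the row. All column pixels are observed at $2G+r$.

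*Links.* The columns are named $z$ and $y_\beta,y'_\beta$ for $\beta\in\mathcal B$. Every column is linked to both anchors with weight $\omega$. There are also the following *test links*.

- The column $z$ is linked to every signal row with weight $Md\,\omega$.
- The columns $y_\beta$ and $y'_\beta$ are linked with weight $\omega$ to every $x_t$ with $t\ge1$ and $\beta_t=1$.
- The column $y_\beta$ is linked to $\bar x_0$ with weight $(|\beta|-1)\omega$.
- The column $y'_\beta$ is linked to $x_0$ with weight $|\beta|\omega$.

Define
$$E_1=(2d+2)(K-1)Jc,\qquad E_2=2\ell c\,(2M+1),\qquad E_3=\omega\Big(Md(d+1)+\sum_{\beta\in\mathcal B}|\beta|\Big),$$
and let $E_0=E_1+E_2+E_3$. The edges along each wire have weight $\lceil E_0\rceil$. The choice of parameters gives
$$E_3\le\omega Md(d+2)\le\ell cMd/K\le J,\qquad E_2+E_3\le7\ell cMd\le Q.\tag{11}$$

**Lemma 6** *If some $\alpha^j$ is orthogonal to some $\beta\in\mathcal B$, then $E^*\le E_0-\omega$. Otherwise $E^*\ge E_0$.*

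PROOF: Suppose that $E(f)<E_0$. Then $f$ is constant on every wire.

The marks of a signal row are at least $L-1>2r$ apart, so any label is within distance $r$ of at most one of them. The data cost of the row is therefore $(K-1)Jc$ if its label is a mark, and at least $J$ more otherwise. In particular, the signal rows cost at least $E_1$ in total. An anchor that is not at its observed value costs at least $Q$, which is impossible by (11).

With the anchors in place, a column with label $y$ pays
$$\ell\rho(y-2G-r)+\omega\,(y+|y-G|)$$
for its data and its anchor links. For $y\le2G$ the first term is $\ell c$. The second term is at least $\omega G=\ell c$, with equality when $y\le G$, and it exceeds $3\ell c$ when $y>2G$. So the column pays at least $2\ell c$, and exactly that when $y\le G$. The columns thus pay at least $E_2$ in total.

It now follows from (11) that every signal row is at a mark, and that the test links cost less than $E_3$. If two signal rows were at marks of different queries, the links of $z$ would cost at least $Md\,\omega(L-1)\ge E_3$. Hence all signal rows are at the marks of one query $j$.

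It remains to find the least energy of such a configuration. Each column does best at $jL$ or $jL+1$. The test links of $z$ then cost $Md\,\omega(d+1)$. With $s=\alpha^j\cdot\beta$, the test links of $y_\beta$ and $y'_\beta$ cost respectively
$$\omega\min(s+|\beta|-1,\;|\beta|-s)\qquad\text{and}\qquad\omega\min(s,\;2|\beta|-s)=\omega s.$$
Their sum is $\omega(|\beta|-1)$ if $s=0$, and $\omega|\beta|$ otherwise. The least energy for query $j$ is therefore $E_0$ minus $\omega$ times the number of vectors of $\mathcal B$ orthogonal to $\alpha^j$. Both statements follow. ■

**Theorem 3** *Assume SETH, and fix a saturating $\rho$. Consider $m$-pixel images with the eight-neighbor system and nonnegative, nonhomogeneous weights that satisfy (A) with $k$ and $W$ polynomial in $m$.*

*(a) For any constants $0<\eta,\gamma\le1$, no algorithm computes the MAP estimate in time $m^{1+o(1)}k^{1-\eta}$, even when $k\le m^\gamma$.*

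*(b) For any constant $\sigma<1/2$, no algorithm computes a configuration of energy at most $(1+\epsilon)E^*$, for every given $\epsilon$, in time $m^{1+o(1)}\epsilon^{-\sigma}$.*

PROOF: An orthogonal vectors instance that contains a zero vector is trivial, so assume there is none. The image of Lemma 6 can be built in time $O(m)$, and multiplying its energy by $G$ gives (A).

For (a), split the first set of vectors into $\lceil M/K\rceil$ groups of $K=\lceil M^{\gamma/2}\rceil$ queries, repeating vectors if necessary. Build one image for each group. For large $M$ these images have $k\le m^\gamma$. Restoring all of them would solve the instance in time
$$(M/K)\,M^{1+o(1)}K^{1-\eta}=M^{2-\gamma\eta/2+o(1)}.$$

For (b), take $K=M$. By (11) we have $E_0\le E_1+Q\le\ell Qc$. Thus $\epsilon=1/(GQ)$ satisfies $\epsilon E_0\le\omega$, and $(1+\epsilon)(E_0-\omega)<E_0$. An approximation with this $\epsilon$ distinguishes the two cases of Lemma 6. Since $1/\epsilon=O(M^2d^3)$, it would solve the instance in time $M^{1+2\sigma+o(1)}$, where we may assume $\sigma\ge0$. ■

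The layered graph solves these instances in time $(mk)^{1+o(1)}$. Under SETH, its dependence on $k$ is therefore optimal among exact algorithms that are almost linear in $m$.

# 5 Examples and limitations

## 5.1 Unimodal noise models

The following data terms are unimodal but in general not convex. Theorem 2 applies to each of them, after the rounding described in section 2.

- *Heavy tails.* Cauchy noise has $D_p(l)=\ln(1+(l-i_p)^2/s^2)$. Any other additive noise with a positive unimodal distribution also qualifies.
- *Outliers.* Take any unimodal sensor, and with some probability replace its output by a value drawn independently of the true intensity. The likelihood becomes an increasing affine function of the old one, so it is still unimodal. This covers Gaussian noise combined with salt and pepper noise.
- *Speckle.* Multiplicative gamma noise has data term proportional to $\ln l+i_p/l$, up to an additive constant, for positive intensities $l$.

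The noise model may differ from pixel to pixel, and a missing observation is the case $D_p=0$.

## 5.2 Arbitrary noise

For noise that is not unimodal the same algorithm has an additive error. Let $A_p^+(l)$ be the total ascent of $D_p$ on $[0,l]$, and $A_p^-(l)$ its total descent on $[l,k-1]$. The function $A_p^++A_p^-$ has the same increments as $D_p$. It therefore equals $D_p+\kappa_p$ for a constant $\kappa_p\ge0$, which vanishes exactly when $D_p$ is unimodal.

**Corollary 1** *Suppose that the weights and data terms are integers in $[0,W]$, and that $A_p^\pm$ can be evaluated in constant time. Within the time bound of Theorem 2, one can compute a configuration $f$ with*
$$E(f)\le E^*+\epsilon\Big(E^*+\sum_p\kappa_p\Big).$$

PROOF: Run the algorithm with $A_p^\pm$ in place of $D_p^\pm$. These functions are monotone and take integer values in $[0,kW]$, which is all that section 3 requires. The energy is shifted by $\sum_p\kappa_p$, and $\Lambda$ at most doubles. ■

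For additive noise, the functions $A_p^\pm$ are available from prefix sums after $O(k)$ preprocessing.

## 5.3 What is not proved

The results are asymptotic, and we report no experiments. For 8-bit images the bound (8) exceeds $k$, so it promises no saving there. The best exponent of $1/\epsilon$ in an almost linear running time lies between $1/2$ (under SETH) and $4$, and we have not determined it. The lower bound uses diagonal neighbors and nonhomogeneous weights, and leaves open the four-neighbor grid and constant weights. We also do not know whether the term $\sum_p\kappa_p$ can be removed from Corollary 1 when the noise has a bounded number of modes.
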